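# Uniform approximation capabilities of convolutional measure-preserving neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive coupling networks with fully connected control functions approximate every divergence-free flow uniformly on compact sets. In RevNets the control functions are convolutional, and one set of weights acts on grids of every size. This paper determines how much of the uniform approximation theory survives in that setting. We show that no such network approximates the shift of one channel, although the shift is approximable in $L^p$. The error on the unit ball is at least $1$ on every grid whose side is at least four times the receptive radius and twice the shift. For three or more channels we also prove converse results. The flow of a vector field is approximable if and only if the field is divergence-free on every periodic grid, however small. A smooth invertible map of one- or two-dimensional signals is approximable if and only if its Jacobian determinant is $1$ on every periodic grid and an integer index vanishes.

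**Keywords:** measure-preserving, convolutional networks, dynamical systems, approximation theory, index

## 1. Introduction

An additive coupling module splits its input into two parts and adds a function of one part to the other. It has an explicit inverse and preserves volume. Such modules are the building blocks of NICE (Dinh et al., 2015) and RevNets (Gomez et al., 2017).

The expressive power of coupling models is well understood when the added functions, called controls, are unrestricted. Teshima et al. (2020) prove universality results for several coupling architectures. For additive modules, Zhu, Jin and Tang (2022) prove that every bounded injective measure-preserving map is an $L^p$ limit of networks. Their key step, Lemma 6, shows that every divergence-free flow is a uniform limit, and they ask how far uniform approximation extends beyond flows. Their proofs require controls that can approximate every smooth function.

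Convolutional controls do not meet this requirement. Bose et al. (2021) construct equivariant coupling layers, and they prove universality for equivariant residual flows with added dimensions. Li et al. (2022) prove equivariant $L^p$ universality for fully convolutional networks. Cai and Tai (2026) characterize uniform universality for neural flows with zero-padded convolutions, and note that periodic padding keeps constant images constant. In these works the grid is fixed and the network may depend on its size.

We ask for one network that is accurate on all grids at once. This paper shows that the uniform theory of Zhu et al. then fails for two independent reasons.

1. A convolutional network preserves volume on the signals of each given period, including periods shorter than its kernels.
2. It cannot produce a net transport of coordinates along the lattice, even approximately.

Our main results show that these are the only obstructions for flows, for smooth invertible maps on $\mathbb Z$ and $\mathbb Z^2$, and for smooth reversible cellular automata on any $\mathbb Z^d$.

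The second obstruction is modelled on the index of reversible cellular automata and quantum walks (Kari, 1996; Gross et al., 2012). Ranard et al. (2022) extend that index to approximately local quantum dynamics. These results concern finite alphabets or unitary evolutions. Our states are real numbers and our networks obey no derivative bound, so information might be carried in low-order digits. We show that this does defeat the index in $L^p$, and that it cannot do so in the uniform norm. To our knowledge, this rigidity statement and the characterizations below are new.

Section 2 fixes the notation and the architecture. Section 3 states the results, and Section 4 gives examples and discusses their scope. The proofs are in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

- Let $\Gamma=\mathbb Z^d$, and let $c\ge3$ be the number of channels. The space of signals is $X=\ell^\infty(\Gamma;\mathbb R^c)$, with coordinates $x^i_\gamma$ and the supremum norm. Its closed ball of radius $R$ about $0$ is $U_R$, and $\|F\|_{U_R}=\sup_{x\in U_R}\|F(x)\|$.

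- Translations act by $(\sigma^\gamma x)_\beta=x_{\beta+\gamma}$. A function on $X$ is *local* if it depends on finitely many coordinates.

- A map $F$ is *convolutional* if $F(x)_\gamma=F_0(\sigma^\gamma x)$ for a continuous local *rule* $F_0$. It is smooth if $F_0$ is. It has *radius* $r$ if $F_0$ involves only sites with $|\beta|_\infty\le r$.

- $\mathcal A^k$ consists of the limits of smooth convolutional maps $X\to X$, where the maps and their derivatives up to order $k$ converge uniformly on every ball. This class is closed under composition and contains all convolutions with summable kernels.

- For a subgroup $H\le\Gamma$, let $X^H$ be the space of $H$-periodic signals, identified with signals on $\Gamma/H$. Every map in $\mathcal A^k$ sends $X^H$ into itself. If $H$ has finite index, then $X^H$ is finite-dimensional and we call it a *grid*.

- The convolution $(Lx)_\beta=\sum_\gamma L_\gamma x_{\beta-\gamma}$ has symbol $\hat L(\theta)=\sum_\gamma L_\gamma e^{i\gamma\cdot\theta}$, for $\theta\in\mathbb T^d$.

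- For $w\in\Gamma$, the *channel shift* $S_w$ is given by $(S_wx)^1_\gamma=x^1_{\gamma-w}$. It leaves the other channels unchanged.

Periodic signals are dense in $U_R$ for the product topology. Hence, for the maps considered here, an error bound on $U_R$ is equivalent to the same bound on all grids simultaneously.

**Definition 1.** Let $\psi$ be a bijection of $X$ with $\psi,\psi^{-1}\in\mathcal A^2$. Then $L=D\psi(0)$ and $L^{-1}$ are convolutions with summable kernels. There are a unique $w\in\mathbb Z^d$ and a continuous $\ell:\mathbb T^d\to\mathbb C$ such that
$$\det\hat L(\theta)=e^{iw\cdot\theta+\ell(\theta)} .$$
The *index* of $\psi$ is $\operatorname{ind}\psi=w$. In particular, $\operatorname{ind}S_w=w$.

### 2.2. Convolutional measure-preserving networks

Fix a partition of the channels into nonempty sets $A$ and $B$, with $1\in A$ and $c\in B$. The modules are
$$(x^A,x^B)\mapsto(x^A+f(x^B),\,x^B),\qquad (x^A,x^B)\mapsto(x^A,\,x^B+g(x^A)),$$
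where $f$ and $g$ belong to given control families of convolutional maps. Let $\Psi$ be the set of finite compositions of modules. The *receptive radius* of a network is the sum of the radii of its modules.

We write $\overline\Psi_{U_R}$ for the set of uniform limits of networks on $U_R$. A map $X\to X$ belongs to $\overline\Psi$ if it lies in $\overline\Psi_{U_R}$ for every $R$.

## 3. Main results

The following is the convolutional version of the assumption of Zhu et al. It is in force throughout.

**Assumption 1.** The controls have locally Lipschitz rules. On every ball, they uniformly approximate each smooth convolutional map between the corresponding sets of channels.

ReLU or sigmoid CNNs with one hidden layer of arbitrary width and kernel size satisfy this assumption. We begin with the lower bound.

**Theorem 1.** *Let $w\ne0$, and let $\phi\in\Psi$ have receptive radius $r$. For every $R>0$ and every $n\ge\max(4r,2|w|_\infty)$,*
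$$\sup_{x\in U_R\cap X^{n\Gamma}}\|\phi(x)-S_wx\|\ \ge\ R .$$
*In particular, $\|\phi-S_w\|_{U_R}\ge R$ for every $\phi\in\Psi$.*

If $w\in2\mathbb Z^d$, then on each grid $S_w$ is the square of a coordinate permutation, so its determinant is $+1$. The obstruction therefore has nothing to do with volume or orientation. It disappears in the norm used in the main theorem of Zhu et al.

**Proposition 1.** *Let the coordinates of $x$ be independent and uniform on $[0,1]$, and let $1\le p<\infty$. For every $w$,*
$$\inf_{\phi\in\Psi}\mathbb E\,\|\phi(x)_0-(S_wx)_0\|^p=0 .$$

Next we identify the approximable flows.

**Theorem 2.** *For $v\in\mathcal A^1$, the following are equivalent.*

1. *The restriction of $v$ to every grid is divergence-free.*
2. *The time-$T$ map of $\dot x=v(x)$ belongs to $\overline\Psi_{U_R}$ whenever the solutions starting in $U_R$ stay in a bounded set during $[0,T]$.*

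For maps that are not given as flows, the index enters as well.

**Theorem 3.** *Let $\psi$ be a bijection of $X$ with $\psi,\psi^{-1}\in\mathcal A^2$. If $\psi\in\overline\Psi$, then*

- **(V)** *on every grid, the Jacobian determinant of $\psi$ is identically $1$;*
- **(I)** $\operatorname{ind}\psi=0$.

*Conversely, (V) and (I) imply $\psi\in\overline\Psi$ if $d\le2$. They also imply it for every $d$ if both $\psi$ and $\psi^{-1}$ are convolutional.*

For linear targets the conditions become explicit.

**Corollary 1.** *Let $d\le2$, and let $L$ be a convolution such that $L$ and $L^{-1}$ have summable kernels. Then $L\in\overline\Psi$ if and only if $\det\hat L=e^{i\alpha}$ for a continuous odd function $\alpha:\mathbb T^d\to\mathbb R$.*

Networks of linear modules always have $\det\hat L\equiv1$. Nonlinear controls thus free the phase of the determinant, but not its modulus or its winding numbers.

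## 4. Discussions

### 4.1. Examples of lattice flows

Take $d=1$. A scalar equation below is applied separately in each channel.

*A flow for which training cannot beat the identity.* The field $\dot x_\gamma=x_{\gamma+1}+x_{\gamma-1}$ is divergence-free on every grid with at least two sites. Nevertheless, its flow satisfies
$$\inf_{\phi\in\Psi}\|\phi-\varphi_T\|_{U_R}=R(e^{2T}-1)=\|I-\varphi_T\|_{U_R}.$$
Indeed, on constant signals $\varphi_T$ is multiplication by $e^{2T}$. A network with error $\varepsilon<R(e^{2T}-1)$ would, by Brouwer's theorem, map $[-R,R]^c$ onto a set containing the cube of radius $Re^{2T}-\varepsilon>R$. This contradicts volume preservation on constant signals. The identity attains the bound, since $\varphi_T-I$ has a nonnegative kernel of total mass $e^{2T}-1$.

*The inviscid Lorenz-96 model* (Lorenz, 1996). The field $\dot x_\gamma=(x_{\gamma+1}-x_{\gamma-2})x_{\gamma-1}$ is divergence-free for every period except $2$. For period $2$, each channel contributes $-(x_0+x_1)$ to the divergence. By Theorem 2, this single exception rules out approximation of the flow.

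*Hamiltonian lattices.* A system with formal Hamiltonian $\sum_\gamma E\circ\sigma^\gamma$, where $E$ is smooth and local, restricts to a Hamiltonian system on every grid. Its flow is therefore approximable by one network for all lattice sizes.

### 4.2. Scope of the results

The proof of Theorem 1 uses one property of a module: its update can be switched off at any set of sites, leaving a locally bi-Lipschitz bijection whose inverse has the same radius. The theorem therefore also covers the affine couplings and invertible $1\times1$ convolutions of Glow (Kingma and Dhariwal, 2018). For $d=1$ it does not use weight sharing either. Architectures that change the resolution or add channels are not covered.

The positive results allow arbitrary depth and kernel size, and give no rates.

## 5. Proofs

### 5.1. Properties of the networks

**Lemma 1.** *If $\psi_1\in\overline\Psi_{U_R}$, $\psi_1(U_R)\subset U_{R'}$ and $\psi_2\in\overline\Psi_{U_{R'}}$, then $\psi_2\circ\psi_1\in\overline\Psi_{U_R}$.*

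*Proof.* First choose a network close to $\psi_2$ on $U_{R'}$. It is Lipschitz on $U_{R'+1}$, so it suffices to compose it with a close enough approximation of $\psi_1$. ∎

**Lemma 2.** *Let $\psi\in\overline\Psi_{U_R}$, and let $x$ be a point of a grid $X^H$ with $\|x\|<R$. If $\psi|_{X^H}$ is a $C^1$ local diffeomorphism at $x$, then its Jacobian determinant at $x$ is $1$.*

*Proof.* On $X^H$, each module is an ordinary additive coupling. Hence each network is a homeomorphism that preserves Lebesgue measure and orientation.

Let $\phi_k\to\psi$, and let $V\subset X^H$ be a small closed ball around $x$. At a point of $\psi(\operatorname{int}V)$, the maps $\phi_k|_V$ and $\psi|_V$ eventually have the same degree. So this point eventually lies in $\phi_k(V)$, and the determinant is positive. A point outside $\psi(V)$ eventually lies outside $\phi_k(V)$. Dominated convergence gives $|\psi(V)|=\lim|\phi_k(V)|=|V|$. Now shrink $V$. ∎

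Let $\mathfrak g$ be the set of $v\in\mathcal A^1$ such that, for every $R$,
$$\inf_{\phi\in\Psi}\|I+hv-\phi\|_{U_R}=o(|h|)\qquad(h\to0).$$
By Assumption 1, $\mathfrak g$ contains the smooth convolutional fields $(f(x^B),0)$ and $(0,g(x^A))$. The next lemma is the standard splitting argument; compare Andersén and Lempert (1992) and Cai and Tai (2026, Lemma 3.3).

**Lemma 3.**

- (a) *Let $v_t\in\mathfrak g$ for $0\le t\le T$. Suppose that $v_t(x)$ is continuous in $t$ and Lipschitz in $x$, both uniformly on bounded sets. If the solutions of $\dot x=v_t(x)$ starting in $U_R$ stay in a bounded set, then the time-$T$ map is in $\overline\Psi_{U_R}$.*
- (b) *$\mathfrak g$ is a vector space. It contains every $v\in\mathcal A^1$ that is, on each ball, a uniform limit of elements of $\mathfrak g$.*
- (c) *If $f,g\in\mathfrak g$ are smooth and convolutional, then $[f,g]=Dg\,f-Df\,g\in\mathfrak g$.*
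- (d) *$\mathfrak g$ is invariant under conjugation by $SL_c(\mathbb R)$, acting on the channels at every site.*

*Proof.* (a) Let the solutions stay in $U_{R'-1}$, and let $C$ be a Lipschitz constant on $U_{R'}$. Given $\eta>0$, finitely many of the $v_t$ form an $\eta$-net of all of them on $U_{R'}$. So for small $h=T/n$ there are networks $\phi_k$ with $\|I+hv_{kh}-\phi_k\|_{U_{R'}}\le2\eta h$. For small $h$, Euler's method has local error at most $\eta h$ along the solutions. The error $e_k$ after $k$ networks therefore obeys $e_{k+1}\le(1+Ch)e_k+3\eta h$ as long as $e_k\le1$. For small $\eta$ this gives $e_n\le3\eta Te^{CT}$.

(b) For sums, compose the two approximating networks. The other claims follow directly from the definition.

(c) The commutator of the time-$t$ flows of $f$ and $g$ is $I+t^2[f,g]+O(t^3)$, uniformly on balls. For small $t$ it lies in $\overline\Psi_{U_R}$, by (a) and Lemma 1. Exchanging $f$ and $g$ gives the other sign.

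(d) If $i$ and $j$ lie in different parts of the partition, then $I+tE_{ij}\in\overline\Psi$. The remaining elementary matrices are commutators of these. Thus $SL_c(\mathbb R)\subset\overline\Psi$, and Lemma 1 applies. ∎

For a scalar rule $F$, let $Fe_i$ be the convolutional field with rule $F$ in channel $i$ and zero in the other channels.

**Lemma 4.** *If $F$ is smooth, local and independent of channel $i$, then $Fe_i\in\mathfrak g$.*

*Proof.* By Lemma 3(d), we may take $i=1$. Write $y=x^B$ and $z=x^{A\setminus\{1\}}$. Let $\xi$ be a finitely supported array, and let $G(z)$ be smooth and local. Then $\mathfrak g$ contains
$$\big[G(z)e_c,\ e^{\langle\xi,y\rangle}e_1\big]=e^{\langle\xi,y\rangle}(\mathcal TG)\,e_1,\qquad \mathcal TG=\sum_\gamma\xi^c_\gamma\,G\circ\sigma^\gamma .$$
Suppose that $\xi^c$ is at $\ell^1$-distance less than $1$ from the unit mass at $0$. Then $G_n=\sum_{k\le n}(I-\mathcal T)^kG$ is smooth and local, and $\mathcal TG_n\to G$ uniformly on balls. Hence $e^{\langle\xi,y\rangle}G(z)e_1\in\mathfrak g$.

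Differentiate repeatedly in $\xi$ at the point where $\langle\xi,y\rangle=y^c_0$. By Lemma 3(b), $e^{y_0^c}P(y)G(z)e_1\in\mathfrak g$ for every polynomial $P$. The Stone–Weierstrass theorem completes the proof. ∎

### 5.2. The channel shift

*Proof of Theorem 1.* Choose $k$ with $w_k\ne0$, and restrict to signals that depend only on $\gamma_k$. This does not increase any radius, so we may assume $d=1$. After a reflection, $w>0$.

Suppose that the error on $n$-periodic signals is less than $R$. If $w>r$, then $\phi(x)^1_0$ does not depend on $x^1_{-w}$, which forces an error of at least $R$. Hence $1\le w\le r$.

*Cutting the ring.* Number the sites $1,\dots,n$. In a module of radius $r_k$, switch off the update at the first $r_k$ and the last $r_k$ sites. The resulting network $\phi'$ is a locally bi-Lipschitz bijection of $\mathbb R^{cn}$. Both $\phi'$ and its inverse have radius at most $r$ for the distance on the *line*. By induction over the modules, $\phi'(x)$ and $\phi(x)$ agree at the sites
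$$J=\{r+1,\dots,n-r\}.$$

*Making the output vanish on $J$.* Let $E$ be the set of input coordinates that $S_w$ carries into $J$. Let $P$ be the set of coordinates to their right:
$$P=\{(j,1):j>n-r-w\}\ \cup\ \{(j,i):i\ge2,\ j>n-r\},\qquad |P|=cr+w .$$
Fix $b\in[-R,R]^P$. For $a\in[-R,R]^E$, let $x(a,b)$ be the signal equal to $a$ on $E$, to $b$ on $P$, and to $0$ elsewhere. Identify the output coordinates over $J$ with $E$ through $S_w$. By the error bound,
$$a\mapsto a-\phi'(x(a,b))|_J$$
maps $[-R,R]^E$ into itself. At a Brouwer fixed point, $y=\phi'(x(a,b))$ vanishes on $J$.

*Counting dimensions.* We have $b=\phi'^{-1}(y)|_P$. The coordinates in $P$ lie at sites greater than $n-2r$. So $\phi'^{-1}(y)|_P$ depends only on the values of $y$ at sites greater than $n-3r\ge r$. Among these values, only those at the last $r$ sites can be nonzero.

Thus a single locally Lipschitz map $\mathbb R^{cr}\to\mathbb R^{cr+w}$ has the whole cube $[-R,R]^P$ in its image. This is impossible, because the image has measure zero. ∎

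*Proof of Proposition 1.* Write numbers in base $M$. Let $Q$ be the map of $[0,1)^2$ that exchanges the first digit of its first argument with the second digit of its second argument. It is a measure-preserving bijection. Let $Q_u$ apply $Q$ to all the disjoint pairs $(x^1_{\gamma+u},x^c_\gamma)$.

The map $Q_0$ stores the first digit of $x^1_\gamma$ inside $x^c_\gamma$, and $Q_w$ then moves it to the first digit of $x^1_{\gamma+w}$. No other channel has its first digit changed. Hence $\|Q_wQ_0x-S_wx\|\le1/M$.

By Theorem 1 of Zhu et al., a bounded injective measure-preserving map of a compact planar set is an $L^p$ limit of additive coupling networks. The controls may be taken in $C_c^\infty(\mathbb R)$. Apply such approximations of $Q$ to the same pairs. This gives globally Lipschitz convolutional maps $\phi_u\in\overline\Psi$ that approximate $Q_u$ in $L^p$ at each site.

Choose $\phi_w$ first and then $\phi_0$. Since $Q_0$ preserves the law of $x$, the map $\phi_w\phi_0$ can be made arbitrarily close to $Q_wQ_0$. Finally let $M\to\infty$. ∎

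### 5.3. Approximation results for flow maps

The argument is by duality. We show that a measure annihilating $\mathfrak g$ is a gradient on each set of signals with a given group of periods. The third channel serves to record the position in the lattice.

Give $U_R$ the product topology, in which it is compact and metrizable. Let $\operatorname{Stab}(x)=\{\gamma:\sigma^\gamma x=x\}$. For a finite $\mathbb R^c$-valued Borel measure $\mu$ on $U_R$, put
$$\mu(v)=\sum_i\int v^i_0\,d\mu^i .$$
On $X^H$, the symbol $\partial_a$ with $a=(\beta,i)\in(\Gamma/H)\times\{1,\dots,c\}$ denotes the partial derivative in the corresponding coordinate. For the restriction of a local function on $X$, it equals $\sum_{\gamma\in\beta+H}\partial/\partial x^i_\gamma$.

**Lemma 5.** *Suppose that $\mu$ annihilates $\mathfrak g$. Suppose also that, for $|\mu|$-almost every $x$, each channel of $x$ has the same stabilizer as $x$. Let $H$ be any subgroup of $\Gamma$, and let $\nu$ be the restriction of $\mu$ to $\{\operatorname{Stab}(x)=H\}$. Then there is a translation-invariant finite signed measure $\rho$ on $U_R\cap X^H$ such that*
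$$\int P\,d\nu^i=\int\partial_{(0,i)}P\,d\rho$$
*for every channel $i$ and every smooth local function $P$ on $X^H$.*

*Proof.* **Step 1: isolating one relative position.** Take distinct channels $i,j,l$, and write $z=x^l$. Let $F$ and $G$ be polynomials independent of channel $i$ and channel $j$, respectively. Let $p(z)$ and $q(z)$ be polynomials.

By Lemmas 4 and 3(c), $\mu$ annihilates $[pFe_i,\,qGe_j]$. No derivative falls on $p$ or $q$, so
$$\sum_\gamma\int p(\sigma^\gamma z)\,q(z)\,(F\circ\sigma^\gamma)\frac{\partial G}{\partial x^i_\gamma}\,d\mu^j=\sum_\gamma\int p(z)\,q(\sigma^\gamma z)\,(G\circ\sigma^\gamma)\frac{\partial F}{\partial x^j_\gamma}\,d\mu^i .$$
Both sums run over finite sets that do not depend on $p$ or $q$. Each side is therefore the integral of $p(z')q(z'')$ against a finite signed measure on pairs $(z',z'')$. By Stone–Weierstrass, these two measures are equal.

Fix $\beta\in\Gamma$, and evaluate both measures on the Borel set
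$$\{(z',z''):\ z'=\sigma^\beta z'',\ \operatorname{Stab}(z'')=H\}.$$
On the left, only $\gamma\in\beta+H$ contribute. On the right, only $\gamma\in-\beta+H$ contribute. By hypothesis, $\operatorname{Stab}(z)=H$ is almost everywhere equivalent to $\operatorname{Stab}(x)=H$. We obtain
$$\int(F\circ\sigma^\beta)\,\partial_{(\beta,i)}G\,d\nu^j=\int(G\circ\sigma^{-\beta})\,\partial_{(-\beta,j)}F\,d\nu^i .\tag{1}$$

**Step 2: the curl vanishes.** From now on we work on $X^H$. For $a=(\beta,i)$, put $\nu_a(P)=\int P\circ\sigma^{-\beta}\,d\nu^i$. With $\Theta=G\cdot(F\circ\sigma^\beta)$, equation (1) reads
$$\nu_{(0,j)}(\partial_{(\beta,i)}\Theta)=\nu_{(\beta,i)}(\partial_{(0,j)}\Theta).$$
Every monomial is of this form. After translating, we get
$$\nu_b(\partial_a\Theta)=\nu_a(\partial_b\Theta)\tag{2}$$
for all polynomials $\Theta$ and all coordinates $a,b$ in different channels.

**Step 3: constructing the potential.** Let $I_a$ denote integration in $x_a$ from $0$, and put $\rho_a(P)=\nu_a(I_aP)$. For $a,b$ in different channels, (2) with $\Theta=I_aI_bP$ gives $\rho_b(P)=\rho_a(P)$. So all the $\rho_a$ equal one functional $\rho$.

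Translations permute the $\rho_a$, so $\rho$ is invariant. Moreover $|\rho(P)|\le R\|\nu\|\sup|P|$, where the supremum is over $U_R\cap X^H$. Hence $\rho$ is a finite signed measure.

If a polynomial $P'$ does not depend on $x_a$, then (2) with $\Theta=I_bP'$ gives $\nu_a(P')=0$. Taking $P'=P-I_a\partial_aP$ yields $\nu_a(P)=\rho(\partial_aP)$. This extends from polynomials to smooth local functions by $C^1$ approximation. ∎

The next lemma passes from periodic signals to invariant measures, in the manner of Livšic (1971).

**Lemma 6.** *If $v\in\mathcal A^1$ is divergence-free on every grid, then $v\in\mathfrak g$.*

*Proof.* Suppose not. By Lemma 3(b) and the Hahn–Banach and Riesz theorems, there is a measure $\mu$ on some $U_R$ that annihilates $\mathfrak g$ and has $\mu(v)\neq0$.

*A generic basis of channels.* Fix $x$ and $\gamma\notin\operatorname{Stab}(x)$, and choose $\beta$ with $x_{\beta+\gamma}\ne x_\beta$. For Haar-almost every $M\in SL_c(\mathbb R)$, all entries of $M(x_{\beta+\gamma}-x_\beta)$ are nonzero. By Fubini's theorem there is an $M$ such that, for $|\mu|$-almost every $x$, each channel of $Mx$ has stabilizer $\operatorname{Stab}(x)$.

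Conjugation by $M$ preserves $\mathfrak g$ and the hypothesis on $v$. After conjugating and enlarging $R$, we may therefore apply Lemma 5. Since $\Gamma$ has countably many subgroups, it suffices to prove $\nu(v)=0$ for each $H$.

*An estimate for local fields.* Let $u$ be a smooth convolutional field, and set
$$\Delta(u)=\sup_{[\Gamma:K]<\infty}\ \sup_{x\in U_R\cap X^K}\frac{|\operatorname{div}(u|_{X^K})(x)|}{[\Gamma:K]} .$$
By Lemma 5, $\nu(u)=\rho(\omega)$, where $\omega=\sum_i\partial_{(0,i)}u^i_0$ is a local function on $X^H$.

Write $\Gamma/H=\mathbb Z^e\times\Gamma_0$ with $\Gamma_0$ finite. Put $B_n=\{1,\dots,n\}^e\times\Gamma_0$, and let $K_n\le\Gamma$ be the preimage of $n\mathbb Z^e$. For large $n$, the rule $u_0$ on $X^H$ involves no nonzero site of $n\mathbb Z^e$. Hence
$$\operatorname{div}(u|_{X^{K_n}})=\sum_{\beta\in B_n}\omega\circ\sigma^\beta\quad\text{on }X^{K_n}.$$
Any $x\in U_R\cap X^H$ agrees on $B_n$ with a $K_n$-periodic signal in $U_R$. Replacing $x$ by that signal changes only a fraction $O(1/n)$ of the terms $\omega(\sigma^\beta x)$. Consequently
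$$\Big|\frac1{|B_n|}\sum_{\beta\in B_n}\omega(\sigma^\beta x)\Big|\le\Delta(u)+O(1/n),$$
uniformly in $x$. Integrate against the invariant measure $\rho$ and let $n\to\infty$. This gives $|\nu(u)|\le\|\rho\|\,\Delta(u)$.

*Passing to the limit.* Choose smooth convolutional fields $u_k\to v$ in $C^1$ on $U_R$. Since $v$ is divergence-free on every grid,
$$\Delta(u_k)\le c\,\sup_{U_R}\|Du_k-Dv\|\to0 .$$
Thus $\nu(v)=\lim\nu(u_k)=0$ for every $H$, which contradicts $\mu(v)\ne0$. ∎

*Proof of Theorem 2.* Lemmas 6 and 3(a) show that statement 1 implies statement 2. Conversely, suppose the divergence is nonzero at a point $x$ of some grid. By Liouville's formula, the time-$T$ map has determinant different from $1$ at $x$ for small $T>0$. Lemma 2 excludes it from $\overline\Psi_{U_R}$ when $R>\|x\|$. ∎

### 5.4. Proof of Theorem 3

Let $W=\ell^1(\mathbb Z^d;\mathbb R)$, with convolution as its product. We use two published results.

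- *Wiener–Lévy theorem* (see Rudin, 1962). If $k$ is a summable kernel and $\Phi$ is holomorphic near the range of $\hat k$, then $\Phi\circ\hat k$ is the symbol of a summable kernel. In particular, an element of $W$ with nowhere vanishing symbol is invertible in $W$.
- *Suslin's theorem* (Suslin, 1977, §7). For $c\ge3$, the group $SL_c(\mathbb R[t_1^{\pm1},\dots,t_d^{\pm1}])$ is generated by elementary matrices.

**Lemma 7.** *Let $L'\in SL_c(W)$. If $d\le2$, or if $L'$ has a finitely supported kernel, then $L'$ and its inverse belong to $\overline\Psi$.*

*Proof.* An elementary matrix $I+kE_{ij}$, with $k\in W$ and $i\ne j$, is the time-one map of a linear field that is trace-free on every grid. It belongs to $\overline\Psi$ by Theorem 2. So it suffices to write $L'$ as a product of elementary matrices. For finitely supported kernels this is Suslin's theorem.

Let $d\le2$. The symbol $\hat L':\mathbb T^d\to SL_c(\mathbb C)$ satisfies $\hat L'(-\theta)=\overline{\hat L'(\theta)}$. Divide each circle at $0$ and $\pi$, and give $\mathbb T^d$ the product cell structure. The involution $\theta\mapsto-\theta$ fixes the vertices and exchanges the other cells in pairs.

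The group $SL_c(\mathbb R)$ is connected, and $\pi_1(SL_c(\mathbb C))=\pi_2(SL_c(\mathbb C))=0$. A homotopy from $I$ to $\hat L'$ with the same symmetry can therefore be built cell by cell. Start at the vertices, extend over one cell of each pair, and define it on the other by symmetry.

Sample this homotopy finely. Approximate each intermediate sample by a Fejér sum, and divide its first row by its determinant. We obtain $I=L_0,L_1,\dots,L_m=L'$ in $SL_c(W)$ such that the symbol of each $L_{k+1}L_k^{-1}$ is uniformly close to $I$.

Gaussian elimination on such a matrix has nowhere vanishing pivots, which are invertible in $W$. It reduces the matrix to a diagonal one of determinant $1$. That diagonal matrix is a product of elementary matrices, because each block $\operatorname{diag}(a,a^{-1})$ is. ∎

**Lemma 8.** *Let $\psi$ be as in Theorem 3, with $\psi(0)=0$ and $w=\operatorname{ind}\psi$. Assume (V), and assume either that $d\le2$ or that $\psi^{\pm1}$ are convolutional. Then $\psi=\psi'\circ S_w$, where $\psi'$ and its inverse belong to $\overline\Psi$.*

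*Proof.* **Reduction to the linear part.** Let $L=D\psi(0)$. Following the Alexander trick, put $\psi_t(x)=\psi(tx)/t$ for $0<t\le1$. The field $v_t=\dot\psi_t\circ\psi_t^{-1}$ lies in $\mathcal A^1$, and it has the regularity required in Lemma 3(a) on each interval $[\varepsilon,1]$.

Every $\psi_t$ satisfies (V), so $v_t$ is divergence-free on every grid. By Lemmas 6 and 3(a), both $\psi\circ\psi_\varepsilon^{-1}$ and $\psi_\varepsilon\circ\psi^{-1}$ lie in $\overline\Psi$. As $\varepsilon\to0$, we have $\psi_\varepsilon^{\pm1}\to L^{\pm1}$ uniformly on balls. Hence $\psi\circ L^{-1}$ and its inverse lie in $\overline\Psi$.

**Factorization of the linear part.** Let $\delta=\det L\in W$, and write $L=L'\operatorname{diag}(\delta,1,\dots,1)$ with $L'\in SL_c(W)$. If $\psi^{\pm1}$ are convolutional, then $L'$ has a finitely supported kernel. So Lemma 7 applies under either hypothesis.

Condition (V) on constant signals gives $\hat\delta(0)=1$. We may therefore take $\ell(0)=0$ in Definition 1, and uniqueness then gives $\ell(-\theta)=\overline{\ell(\theta)}$.

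Choose a trigonometric polynomial $\ell_0$ uniformly close to $\ell$. Then $\ell-\ell_0$ is the principal logarithm of $\hat\delta e^{-iw\cdot\theta-\ell_0}$. By the Wiener–Lévy theorem, $\ell=\hat\kappa$ for some $\kappa\in W$. With $N=\operatorname{diag}(\kappa,0,\dots,0)$, we have
$$L=L'e^NS_w .$$
On a grid, the discrete Fourier transform shows that $L'$ has determinant $1$. The permutation $S_w$ has determinant $\pm1$, and $e^N$ has positive determinant. Condition (V) thus forces
$$\operatorname{tr}(N|_{X^H})=[\Gamma:H]\sum_{\gamma\in H}\kappa_\gamma=0\tag{3}$$
for every $H$ of finite index. Theorem 2 gives $e^{\pm N}\in\overline\Psi$. Take $\psi'=(\psi\circ L^{-1})L'e^N$. ∎

*Proof of Theorem 3.* The signal $\psi(0)$ is constant, and translations by constant signals belong to $\overline\Psi$. So we may assume $\psi(0)=0$. Sufficiency is then Lemma 8 with $w=0$.

For necessity, let $\psi\in\overline\Psi$. Lemma 2 gives (V). If $d=1$, Lemma 8 gives $S_w=\psi'^{-1}\circ\psi\in\overline\Psi$, so $w=0$ by Theorem 1.

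For general $d$, restrict to signals that depend only on $\gamma_k$. The restriction of $\psi$ has index $w_k$. It is a limit of one-dimensional networks, for the control families of all convolutional maps with locally Lipschitz rules. Hence $w_k=0$ for every $k$. ∎

*Proof of Corollary 1.* By Theorem 3 and the factorization in Lemma 8, $L\in\overline\Psi$ exactly when $\det\hat L=e^{\hat\kappa}$ for some $\kappa\in W$ satisfying (3). As in that proof, a function $\alpha$ as in the statement corresponds to an odd kernel $\kappa\in W$, with $\hat\kappa=i\alpha$. Odd kernels satisfy (3), so it remains to show that (3) forces $\kappa$ to be odd.

Apply (3) to $H=\mathbb Z\gamma+n!\,\Gamma$ and let $n\to\infty$. This gives $\kappa_0=0$ and
$$\sum_{k\ge1}a_{k\gamma}=0\quad\text{for all }\gamma\neq0,\qquad a_\gamma=\kappa_\gamma+\kappa_{-\gamma}.$$
By inclusion–exclusion, the sum still vanishes when restricted to those $k$ with no prime factor below $m$. Letting $m\to\infty$ gives $a_\gamma=0$. ∎

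## 6. Summary

The uniform approximation theory of measure-preserving networks does not carry over unchanged to convolutional controls that serve all grid sizes. Volume must be preserved on every periodic grid, and the index must vanish. These conditions are also sufficient for flows, for smooth invertible maps in dimensions one and two, and for smooth reversible cellular automata in every dimension. The lower bound comes from Brouwer's theorem and a dimension count. The approximation results come from describing the measures that annihilate all attainable vector fields.

Two cases remain open. The proof of Lemma 5 needs a third channel, so we do not know whether Theorem 2 holds for $c=2$. For $d\ge3$ and maps of infinite range, we also do not know whether higher homotopy invariants of the symbol obstruct uniform approximation by nonlinear networks.
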